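# Trading local for global oversubscription in obliviously routed Dragonfly+ networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulmeanu, Raiciu and Drăcea showed that Valiant routing keeps the expected load of every Max-Host Dragonfly+ link within twice the line rate, for any global wiring, if all hosts send and receive at most line rate. Up to half of a leaf–spine link's load is then traffic that only passes through the group. We ask what it costs to remove this traffic, keeping the same traffic model and allowing any oblivious routing.

For radix $2h$, let $\lambda$ and $\gamma$ be the worst expected loads of a leaf–spine link and of a global link. We prove that every wiring obeys

$$\gamma+\frac{2h^2}{h^2+h+2}(\lambda-1)\ \ge\ \frac{2h(2h-1)}{h^2+1}.$$

For $h\ne3$, equality at $\lambda=1$ is possible exactly when every spine is within two global hops of every group. When the radix is a power of four, we obtain such a wiring from the Suzuki–Tits polarity. For these radixes this determines all achievable pairs $(\lambda,\gamma)$ and the optimal oblivious oversubscription ratio.

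The cost depends strongly on the wiring. As $h\to\infty$, reaching $\lambda=1+o(1)$ costs $\gamma=4+o(1)$ with a suitable algebraic wiring, and $4+2/\mathrm e+o(1)$ with high probability for a random one. The default wiring needs $\gamma\ge(h-2)^2/16$ to reach $\lambda=1$.

## I. Introduction

The Dragonfly [1] arranges switches into groups and joins every two groups by a global link. Dragonfly+ [2] builds each group from two layers: leaves, which hold the hosts, and spines, which hold the global links. Taken alone, such a group is non-blocking.

One link cannot carry all the traffic between two groups, so packets are sprayed over intermediate groups. A packet usually reaches the intermediate group on the wrong spine, and must go down to a leaf and up again. Ulmeanu, Raiciu and Drăcea [3] single out this two-hop correction as a handicap of Dragonfly+. They prove an expected 2:1 bound on both leaf–spine and global links. In their leaf–spine bound, one unit comes from the group's own hosts and the other from corrections. A job that never leaves its group can therefore lose half of its bandwidth to other jobs.

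The global wiring cancels out of that proof. It reappears in the simulations of [3], where `default`, `random` and `best` wirings differ by at most about 7%.

**Question I.1.** *How much global load must be paid to keep through traffic off the leaves, and which wiring pays the least?*

With a suitable wiring, a packet can be sprayed to a random *spine* and continue on global links alone. Its path has at most eight hops, as before. The table lists the global load $\gamma$ needed to bring the local load $\lambda$ down to 1, where

$$\gamma_h=\frac{2h(2h-1)}{h^2+1}<4 .$$

| Wiring | Restriction | Least global load |
|---|---|---|
| any | $\lambda=1$ | $\ge\gamma_h$ |
| Suzuki–Tits | $\lambda=1$, radix a power of 4 | exactly $\gamma_h$ |
| Theorem V.4 | $\lambda=1+o(1)$, $h\to\infty$ | $4+o(1)$ |
| `random` | $\lambda=1+o(1)$, high probability | $4+2/\mathrm e+o(1)$ |
| a particular `best` | $\lambda=1$, $h^2+1$ prime, $h\ge6$ | $\ge(5h^2-4h)/(h^2+1)$ |
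| `default` | $\lambda=1$ | $\ge(h-2)^2/16$ |

At radix 64, the same switches and the same number of cables need $\gamma\approx3.93$ with the Suzuki–Tits wiring, and $\gamma>56$ with the default one.

Several ingredients come from earlier work. Two-phase routing is due to Valiant and Brebner [4], and its optimality on a full mesh is studied in [5], [6]. Towles and Dally [7] express the worst load of a link as a matching problem. The closest lower bound is that of Amir et al. [8] for reconfigurable networks. They use LP duality and truncated distances to show that Valiant's factor of two is unavoidable. We use the same idea, with potentials that are exact at finite radix and that price two kinds of links.

Hastings et al. [9] compare Dragonfly wirings by bisection bandwidth. The graph behind our optimal wiring is Delorme's [10], and it was considered as a direct network in [11]. The connection between polarities and perfect codes goes back to [12]. To our knowledge, this graph has not been used as a Dragonfly+ wiring, and the trade-off has not been studied.

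Section II fixes the model. Section III gives the routings, and section IV the lower bound with its equality case. Section V builds wirings that meet the bound. Section VI treats the three wiring types of [3], and section VII concludes.

## II. Problem definition

Fix a half radix $h\ge2$. There are $n=h^2+1$ groups. Each has $h$ leaves fully connected to $h$ spines, and each leaf has $h$ hosts. In total there are $M=nh$ leaves and $M$ spines. We write $\operatorname{gr}(x)$ for the group of a switch $x$.

Any two groups share exactly one global link. Every link consists of two opposite *sub-links*, so there are $Mh$ global, $Mh$ upward and $Mh$ downward sub-links between switches. The last two kinds are called *local*.

**Notation II.1.** A *wiring* gives each group $i$ a map $s_i$ from the other $h^2$ groups to its spines, taking each value $h$ times. The link between groups $i$ and $j$ joins $s_i(j)$ to $s_j(i)$. The maps of different groups can be chosen independently.

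The global links form the $h$-regular *spine graph*. Let $d_i(u)$ be the distance in this graph from a spine $u$ to the nearest spine of group $i$. Let $C^*(u)$ be the set of the $h$ groups linked to $u$, and let $C(u)=C^*(u)\cup\{\operatorname{gr}(u)\}$.

**Assumption II.2.** Routing is *oblivious*: each ordered pair of distinct leaves $p,q$ has a fixed distribution on walks from $p$ to $q$. Let $f_{pq}(e)$ be the expected number of crossings of the sub-link $e$, with $f_{pp}=0$.

As in [3], hosts send and receive at most line rate, which we set to 1. A leaf-to-leaf traffic matrix $D\ge0$ is thus *admissible* if its row and column sums are at most $h$. We put

$$\operatorname{load}(e)=\max_{D\text{ admissible}}\ \sum_{p,q}D_{pq}f_{pq}(e).$$

A pair $(\lambda,\gamma)$ is *achievable* for a wiring if some routing has load at most $\lambda$ on all local sub-links and at most $\gamma$ on all global ones. The oversubscription ratio is $\max(\lambda,\gamma):1$.

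Routings can be mixed, so the achievable set is convex. Letting the walks depend on host ids gains nothing, since averaging over the host pairs of two leaves increases no load. The theorem of [3] says that $(2,2)$ is achievable for every wiring.

**Property II.3.** *Always $\lambda\ge1$. If $\lambda=1$, a packet from $p$ to $q$ goes up once, to a uniform spine of $\operatorname{gr}(p)$, and comes down once, from a uniform spine of $\operatorname{gr}(q)$.*

The values of $f_{pq}$ on the $h$ upward sub-links of $p$ sum to at least 1. The demand $D_{pq}=h$ therefore gives $\lambda\ge1$, and if $\lambda=1$ these values all equal $1/h$. The same holds for the downward sub-links of $q$. For a leaf $\ell\ne p$, the matrix with $D_{pq}=D_{\ell p}=h$ is admissible. Its second flow fills the upward sub-links of $\ell$, so $f_{pq}$ vanishes on them. ∎

**Notation II.4.** A *short walk* is a non-backtracking walk of length 0, 1 or 2 in the spine graph. Exactly $1+h+h(h-1)=n$ short walks start at each spine.

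A spine $u$ is *perfect* if its short walks end in $n$ different groups, or equivalently if $d_i(u)\le2$ for all $i$. A wiring is *perfect* if all of its spines are.

**Observation II.5.** The entry $z_{ij}$ of the Z matrix in [3] counts the spines linked to both $i$ and $j$, and a wiring is `best` if $z_{ij}=h-1$ for all $i\ne j$. Perfect wirings are `best`. Indeed, each of the $h$ spines of $j$ has one short walk to $i$, and all but one of these walks have length 2. Section VI-C shows that the converse fails.

## III. Valiant routing discussion

The intermediate point of a two-phase route can be a leaf or a spine. The first choice is a slight variation of the routing in [3].

**Property III.1.** *Every wiring achieves $(2-2/M,\ 2-2/n)$.*

Route through a leaf chosen uniformly among all $M$ leaves. Each leg follows a shortest path, through a uniform spine if its ends are distinct leaves of one group. The first legs carry at most $h/M$ from any leaf to any other.

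A global sub-link serves $h^2$ leaf pairs, so it receives at most $h^3/M=1-1/n$. A local sub-link serves $h^2$ pairs from different groups, and $h-1$ pairs from one group with probability $1/h$ each. It receives at most $(h^3+h-1)/M=1-1/M$. The second legs are symmetric. ∎

For intermediate spines we allow some to be out of reach.

**Property III.2.** *Give non-negative weights to walks in the spine graph, and let $W(i,x)$ be the total weight of walks from group $i$ to the spine $x$. Suppose that, for some $\varepsilon\ge0$:*

1. *the walks starting at any one spine weigh at most $(1+\varepsilon)n$;*
2. *each global sub-link is crossed with total weight at most $B$;*
3. *$\sum_x\min(1,W(i,x))\ge(1-\varepsilon)M$ for every group $i$.*

*Then $(1+5\varepsilon,\ 2hB/n+4\varepsilon)$ is achievable.*

First reduce the weights so that each $W(i,x)$ becomes $\min(1,W(i,x))$. For leaves $p,q$ in groups $i,j$, select the spine $x$ with probability $\min(W(i,x),W(j,x))/M$. Draw a walk from $i$ to $x$ and a walk from $j$ to $x$, each in proportion to its weight. The packet goes up from $p$, follows the first walk, follows the second backwards, and goes down to $q$.

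A given walk is used as a given leg with probability at most its weight divided by $M$. Local sub-links thus receive at most $h(1+\varepsilon)n/M=1+\varepsilon$. A group sends and receives at most $h^2$, so each leg puts at most $h^2B/M=hB/n$ on a global sub-link.

By condition 3, the probability of selecting no spine is at most $2\varepsilon$. In that case use property III.1, which adds at most $4\varepsilon$ to every load. ∎

**Property III.3.** *If every group is within distance 2 of all but at most $\varepsilon M$ spines, then $(1+5\varepsilon,\ \gamma_h+4\varepsilon)$ is achievable. In particular, a perfect wiring achieves $(1,\gamma_h)$.*

Give weight 1 to every short walk. A sub-link is itself a short walk, and it also begins $h-1$ and ends $h-1$ walks of length 2. Property III.2 applies with $B=2h-1$. ∎

## IV. Oversubscription general lower bound

**Section Overview IV.1.** We attach a vector to each switch, with one coordinate per leaf. If neighbouring switches have close vectors, while each leaf is large in its own coordinate, then the loads must be large. We bound the distances across global and local sub-links separately, and then examine equality. Throughout, $\|\cdot\|$ is the maximum norm and $x^+=\max(x,0)$.

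**Property IV.2.** *Give each switch $x$ a vector $F(x)=(F_p(x))_p\in\mathbb R^M$ whose coordinates sum to zero. Every oblivious routing satisfies*

$$\sum_{e=(x\to y)}\operatorname{load}(e)\,\|F(x)-F(y)\|\ \ge\ 2h\sum_pF_p(p).$$

Fix $e=(x\to y)$ and let $\Delta=F(x)-F(y)$. The number $(\Delta_p-\Delta_q)^+$ is at most $\|\Delta\|-\Delta_q$, and also at most $\|\Delta\|+\Delta_p$. The matrix of these numbers therefore has row and column sums at most $M\|\Delta\|$. Scaling it to an admissible matrix gives

$$\operatorname{load}(e)\|\Delta\|\ \ge\ \frac hM\sum_{p,q}f_{pq}(e)(\Delta_p-\Delta_q)^+\ \ge\ \frac hM\sum_{p,q}f_{pq}(e)(\Delta_p-\Delta_q).\tag{1}$$

Now sum over $e$. Along any walk from $p$ to $q$, the terms $\Delta_p-\Delta_q$ telescope to $F_p(p)+F_q(q)-F_q(p)-F_p(q)$. The sum of this expression over all $p,q$ is $2M\sum_pF_p(p)$. ∎

As a first use, take $F_p(x)=[\operatorname{gr}(p)=\operatorname{gr}(x)]-1/n$, where brackets denote an indicator. The distance is 0 across local sub-links and 1 across global ones. This recovers the known full-mesh bound (see [5], [6]):

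$$\gamma\ge2-2/n.\tag{2}$$

**Notation IV.3.** Fix $t\in\{2,3\}$ and a real $\sigma\ge t-1$. For spines $u$, put

$$\delta(u)=\frac1n\sum_i\min(d_i(u),t),\qquad c=1+\frac\sigma2-\frac{h+\sigma}M,\qquad\eta=\max_u|\delta(u)-c|.$$

The vectors of a spine $u$ and of a leaf $\ell$ are

$$F_p(u)=\delta(u)-\min(d_{\operatorname{gr}(p)}(u),t),$$

$$F_p(\ell)=[\operatorname{gr}(p)=\operatorname{gr}(\ell)]+\sigma[p=\ell]-\frac{h+\sigma}M.$$

Both have coordinate sum zero, and $\sum_pF_p(p)=M(c+\sigma/2)$.

### A. Global Sub-Link Bound

Across a global link $uv$, each truncated distance changes by at most 1, and $\delta$ changes by at most $2\eta$. Hence $\|F(u)-F(v)\|\le1+2\eta$.

### B. Leaf–Spine Sub-Link Bound

For a leaf $\ell$ and a spine $u$ of the same group,

$$F_p(u)-F_p(\ell)=(\delta(u)-c)+\Bigl(1+\frac\sigma2-T_p\Bigr).$$

Here $T_\ell=1+\sigma$, and $T_p=1$ for the other leaves of the group. For leaves outside the group, $T_p=\min(d_{\operatorname{gr}(p)}(u),t)\in[1,t]$. All $T_p$ lie in $[1,1+\sigma]$, so $\|F(u)-F(\ell)\|\le\sigma/2+\eta$.

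Insert both bounds into property IV.2 and divide by $Mh$.

**Property IV.4.** *Every achievable pair satisfies*

$$(1+2\eta)\gamma+(\sigma+2\eta)\lambda\ \ge\ 2c+\sigma.$$

For $t=2$ the wiring drops out. Every spine has one group at distance 0 and $h$ groups at distance 1, so $\delta(u)=(2h^2-h)/n=\gamma_h/2$. Choose

$$\sigma=\sigma_h:=\frac{2h^2}{h^2+h+2}\ge1.$$

Since $M-2=(h-1)(h^2+h+2)$, we get

$$c=1-\frac1n+\sigma_h\frac{M-2}{2M}=\frac{h^2}{n}+\frac{h(h-1)}n=\frac{\gamma_h}2.\tag{3}$$

So $\eta=0$, and for every wiring

$$\gamma+\sigma_h(\lambda-1)\ge\gamma_h.\tag{4}$$

### C. The Equality Case

**Property IV.5.** *If $h\ne3$ and $(1,\gamma_h)$ is achievable, then the wiring is perfect.*

Keep $t=2$ and $\sigma=\sigma_h$. Equality in (4) forces every global sub-link to have load $\gamma_h$ and to be tight in (1). On a global sub-link $u\to v$, the coordinate $\Delta_p$ depends only on $i=\operatorname{gr}(p)$. We also write it as

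$$\Delta_i=\min(d_i(v),2)-\min(d_i(u),2)\in\{-1,0,1\}.$$

**i. Flows split into a sender part and a receiver part.** Fix a global sub-link $e$. LP duality gives $a_p(e),b_q(e)\ge0$ with

$$f_{pq}(e)\le a_p(e)+b_q(e),\qquad h\sum_p\bigl(a_p(e)+b_p(e)\bigr)=\gamma_h.$$

Dropping $e$ from the notation,

$$\sum_{p,q}f_{pq}(\Delta_p-\Delta_q)^+\le\sum_{p,q}(a_p+b_q)(\Delta_p-\Delta_q)^+\le\sum_{p,q}\bigl[a_p(1-\Delta_q)+b_q(1+\Delta_p)\bigr]=\frac{M\gamma_h}h.$$

Both inequalities hold term by term, and the two ends agree because (1) is tight. The terms with $p=q$ show that $a_p=0$ unless $\Delta_p=1$, and that $b_p=0$ unless $\Delta_p=-1$.

If $\Delta_p>\Delta_q$, tightness gives $f_{pq}=a_p+b_q$. If $\Delta_p<\Delta_q$ or $\Delta_p=\Delta_q=0$, then $a_p=b_q=0$ and so $f_{pq}=0$. Hence

$$f_{pq}(e)=a_p(e)+b_q(e)\quad\text{unless }\Delta_p=\Delta_q\ne0.\tag{5}$$

**ii. Each spine is used equally by all senders and receivers.** Fix a spine $v$. Let "in" and "out" denote sums over the global sub-links entering and leaving $v$, and put

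$$\alpha_p=\tfrac1h[\operatorname{gr}(p)=\operatorname{gr}(v)]+a_p(\text{in})-a_p(\text{out}),$$

$$\beta_q=\tfrac1h[\operatorname{gr}(q)=\operatorname{gr}(v)]+b_q(\text{out})-b_q(\text{in}).$$

Call distinct groups $i,j$ *compatible* if no global sub-link leaving $v$ has $\Delta_i=\Delta_j\ne0$. Reversing a sub-link negates $\Delta$, so the same then holds for those entering $v$. For leaves $p,q$ in compatible groups, (5), property II.3 and flow conservation at $v$ give $\alpha_p=\beta_q$.

For $j\notin C(v)$, the value of $\Delta_j$ on $v\to w$ is $-1$ if $j\in C(w)$, and 0 otherwise. This has three consequences.

- The group $\operatorname{gr}(v)$ is compatible with every $j\notin C(v)$.
- For a neighbour $w$ of $v$, the group $\operatorname{gr}(w)$ is compatible with every $j\notin C(v)\cup C(w)$. Such a $j$ exists, since this union has at most $2h<n$ elements.
- Some two groups outside $C(v)$ are compatible. If $v$ is perfect, take two that are reached through different neighbours. Otherwise take one at distance at least 3, and any other.

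The compatibility graph is therefore connected and contains a triangle. It follows that all $\alpha_p$ and $\beta_q$ have one common value, which we call $\mu(v)$.

If $v$ is not perfect, take $p$ in a group at distance at least 3. Then $\Delta_p=0$ on all global sub-links at $v$, so $\mu(v)=\alpha_p=0$.

**iii. The function $\mu$ is constant.** Let $A$ be the adjacency matrix of the spine graph, and let $p$ be a leaf of group $i$. By step i, $a_p$ is supported on the sub-links along which $d_i$ goes from 0 to 1 or from 1 to 2.

Suppose $d_i(u)=1$ and $d_i(v)=2$ for adjacent $u,v$. Then $a_p(u\to v)=\mu(v)$. Indeed, if $v$ is perfect this is the only such sub-link into $v$, and otherwise both sides vanish.

Suppose instead that $\operatorname{gr}(u)=i$. The equation $\alpha_p=\mu(v)$ at the neighbour $v$ then gives

$$a_p(u\to v)=\mu(v)+\sum_{w\sim v,\ w\ne u}\mu(w)=\mu(v)+(A\mu)(v)-\mu(u).\tag{6}$$

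Here a neighbour $w\ne u$ with $d_i(w)<2$ has two short walks to $i$, so it contributes $\mu(w)=0$.

If $v$ is perfect, exactly $h-1$ groups have $d_i(u)=1$ and $d_i(v)=2$. If it is not, $\mu(v)=0$. In both cases

$$\frac1h\sum_pa_p(u\to v)=h\mu(v)+(A\mu)(v)-\mu(u).$$

The same argument applies to $b$, with $u$ and $v$ exchanged. With $\nu=(A+(h-1)I)\mu$, adding the two identities gives $\nu(u)+\nu(v)=\gamma_h/h^2$ on every global link. Summing over the neighbours of $u$, we find that

$$(A+hI)(A+(h-1)I)\mu\ \text{ is constant.}$$

Next, substitute (6) into the equation $\alpha_p=\mu(u)$ at a spine $u$ of $p$'s own group. This gives

$$(A^2+A+(1-h)I)\mu\equiv1/h.$$

Thus $\mu$ minus its mean is annihilated by both polynomials in $A$. The second polynomial takes the values $(h-1)^2$ and $(h-1)(h-3)$ at the roots of the first, so for $h\ne3$ they are coprime. Hence $\mu$ is constant, and the last equation gives $\mu\equiv1/M>0$. By step ii, every spine is perfect. ∎

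### D. Discussion

By (3), the point of property III.1 gives equality in (4). The region cut out by $\lambda\ge1$, (2) and (4) therefore has two corners, $(1,\gamma_h)$ and $(2-2/M,\,2-2/n)$. Section III achieves both on a perfect wiring. With convexity, we have proved the following.

**Theorem IV.6.** *For every $h\ge2$ and every wiring, each pair achievable by oblivious routing satisfies*

$$\lambda\ge1,\qquad\gamma\ge2-2/n,\qquad\gamma+\sigma_h(\lambda-1)\ge\gamma_h.$$

*A perfect wiring achieves all such pairs. For $h\ne3$, no other wiring achieves $(1,\gamma_h)$.*

**Observation IV.7.** The diagonal $\lambda=\gamma$ crosses the segment between the two corners. So the oblivious oversubscription ratio of any wiring is at least

$$\rho_h=\frac{\gamma_h+\sigma_h}{1+\sigma_h}=2-\frac{2(h+1)(h+2)}{(h^2+1)(3h^2+h+2)},$$

and a perfect wiring attains it. We have $\rho_2=1.7$ and $\rho_8\approx1.986$. In particular, no wiring and no oblivious routing improves the 2:1 ratio of [3] by more than $O(h^{-2})$.

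## V. Wirings that meet the bound

### A. Radixes That Are Powers of Four

A *generalized quadrangle of order $h$* is a system of points and lines whose incidence graph is $(h+1)$-regular, with diameter 4 and girth 8. A *polarity* $\pi$ is an incidence-preserving involution that exchanges points and lines. A point $x$ is *absolute* if it lies on the line $x^\pi$. We use two classical facts.

**Property V.1** (Tits [13]; Payne and Thas [14, 1.8.2]). *If $h$ is an odd power of 2, the symplectic quadrangle of order $h$ has a polarity. For any polarity of a quadrangle of order $h$, there are $h^2+1$ absolute points, and every line contains exactly one of them.*

Write $x\sim y$ if $x$ lies on $y^\pi$. This relation is symmetric. Each point has $h+1$ neighbours, exactly one of them absolute. For an absolute point, that neighbour is the point itself.

Define the *Suzuki–Tits wiring* as follows. The groups are the absolute points. The spines of a group are its $h$ non-absolute neighbours. Two spines $x,y$ are linked if $x\sim y$. Every non-absolute point is then a spine of exactly one group, and has $h$ links.

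Diameter 4 and girth 8 mean that a point and a line not through it are joined by exactly one path of length 3. In terms of $\sim$, whenever $x\not\sim y$ there is exactly one chain

$$x\sim x_1\sim x_2\sim y\qquad\text{with }x_2\ne x,\ x_1\ne y.\tag{7}$$

Apply (7) to two distinct absolute points $x,y$. If $x_1=x$, then $x_2$ would have two absolute neighbours. So $x_1$ is a spine of group $x$, and likewise $x_2$ is a spine of group $y$. Conversely, any link between these groups gives such a chain. Hence any two groups share exactly one link. These links use all $h^2$ global ports of each group, so the wiring is valid.

Now apply (7) to an absolute point $x$ and a spine $y$ outside its group. If $x_1=x$, then $x_2$ is a spine of $x$ linked to $y$. Otherwise $x_1$ is a spine of $x$. Its neighbour $x_2\ne x$ is then non-absolute, so $x_1,x_2,y$ is a walk in the spine graph. In both cases $d_x(y)\le2$.

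Since $h$ is an odd power of 2 exactly when $2h$ is a power of four, we obtain:

**Theorem V.2.** *If the radix $2h$ is a power of four, the Suzuki–Tits wiring is perfect. Its achievable pairs are exactly those of theorem IV.6, and they include the achievable pairs of every other wiring. The optimal oblivious oversubscription ratio is $\rho_h:1$.*

**Observation V.3.** Suppose that each group sends at most $h^2/4$ to other groups and receives at most $h^2/4$ from them, which is a quarter of its hosts' capacity. Then a perfect wiring is not oversubscribed at all. Route the traffic inside a group through a uniform spine of that group, and the rest by property III.3. Local loads stay at most 1, while global loads are at most $\gamma_h/4<1$.

### B. Arbitrary Radixes

For other $h$ we truncate a decomposition of the complete graph into graphs without 4-cycles, of the kind used by Lazebnik and Woldar [15].

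Let $Q$ be the least prime above $h$, and fix $S\subset\mathbb F_Q$ with $|S|=h$. Identify the groups with any $n$ points of $S\times\mathbb F_Q$, and label the spines of each group by $S$. Put

$$\varphi(x,y)=x_2+y_2-x_1y_1.$$

If $\varphi(x,y)\in S$ for distinct groups $x,y$, attach their link to spine $\varphi(x,y)$ at both ends. A spine of $x$ receives at most one link for each $y_1\in S$, hence at most $h$ links. Attach the remaining links to free ports arbitrarily.

Fix a group $i$, and consider spine $s$ of a group $x$ with $x_1\ne i_1$. This excludes at most $Qh$ spines. The equations $\varphi(i,y)=\varphi(y,x)=s$ have a unique solution $y\in\mathbb F_Q^2$, since their difference determines $y_1$. If $y$ is a group other than $i$ and $x$, the spine is within distance 2 of $i$.

Each value of $y$ determines $s$ and leaves at most $h$ choices of $x$. So the cases where $y$ is $i$, or is not a group, exclude at most $(Q^2-n+1)h$ spines. The case $y=x$ excludes at most $n$ more. Property III.3 thus applies with $\varepsilon=O((Q-h)/h)$, which is $o(1)$ by the prime number theorem.

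**Theorem V.4.** *As $h\to\infty$ through all integers, these wirings achieve $(1+o(1),\,4+o(1))$. By property III.1 and theorem IV.6, their achievable sets converge to*

$$\{\lambda\ge1,\ \gamma\ge2,\ \gamma+2\lambda\ge6\},$$

*and no wirings do asymptotically better.*

## VI. Oversubscription: Random, Default and Best Wirings

### A. Random Wirings

Let the maps $s_i$ be independent and uniform. Two given groups then share a spine in a third one with probability $(h-1)/(h^2-1)=1/(h+1)$. "With high probability" (w.h.p.) refers to the choice of wiring as $h\to\infty$.

**Notation VI.1.** In this subsection all walks are non-backtracking. Let $m(i,x)$ count the walks of length 2 from group $i$ to the spine $x$. For a set $K$ of groups, let $m^K(i,x)$ count only those whose middle spine is in no group of $K$.

Let $\psi$ be either of the non-increasing functions $\psi_0(m)=[m=0]$ and $\psi_1(m)=1/(1+m)$. Their means under the Poisson(1) law are $\bar\psi_0=1/\mathrm e$ and $\bar\psi_1=1-1/\mathrm e$.

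**Property VI.2.** *W.h.p. the following hold, with uniform error terms.*

- *(a) For all spines $x$: $\sum_i\psi(m(i,x))=(\bar\psi+o(1))n$.*
- *(b) For all spines $u,x$ in different groups: $\sum_{i\in C^*(u)}\psi(m^{\{\operatorname{gr}(u)\}}(i,x))=(\bar\psi+o(1))h$.*
- *(c) For all spines $v$ and groups $i$: $\sum_{x\sim v}\psi(m^{C(v)}(i,x))=(\bar\psi+o(1))h$.*
- *(d) For all spines $x$ and groups $i\notin C(x)$, there are at least $(1-o(1))h$ walks of length 3 from $i$ to $x$.*

Each estimate below fails with probability $h^{-\omega(1)}$. There are polynomially many, so a union bound covers them all.

For (a), condition on $s_{\operatorname{gr}(x)}$. For $i\notin C(x)$, the variable $m(i,x)$ is Binomial$(h,1/(h+1))$, which gives the stated mean. The sum depends on the $h$ independent maps $s_k$ with $k\in C^*(x)$, and changing one of them alters at most $2h$ terms. By McDiarmid's inequality, a deviation of $h^{7/4}$ has probability at most $2\exp(-\sqrt h/2)$.

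For (b), condition on all maps except $s_{\operatorname{gr}(u)}$. This fixes the numbers $m^{\{\operatorname{gr}(u)\}}(i,x)$, while $C^*(u)$ is a uniform $h$-subset of the other groups. By Hoeffding's inequality for sampling without replacement, the sample average of $\psi$ is within $h^{-1/4}$ of the population average. The latter is $\bar\psi+o(1)$ by (a), since these numbers differ from $m(i,x)$ for at most $h$ groups.

For (c), condition on $s_{\operatorname{gr}(v)}$. For $k\in C^*(v)\setminus\{i\}$, let

$$Y_k=\{j\notin C(v)\cup\{i\}:s_j(i)=s_j(k)\}.$$

Its size is binomial with mean $h-O(1)$, so it is $(1+o(1))h$ by Chernoff's bound. Condition further on the maps of all groups outside $C(v)$, which fixes these sets.

If $x$ is the neighbour of $v$ in group $k$, then $m^{C(v)}(i,x)=|C^*(x)\cap Y_k|$. The set $C^*(x)\setminus\{\operatorname{gr}(v)\}$ is a uniform $(h-1)$-subset of $h^2-1$ groups, independently for different $k$. The counts are thus independent hypergeometric variables whose laws tend to Poisson(1). Hoeffding's inequality gives (c).

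For (d), condition on the maps of the groups in $C(x)$. These fix all $m(j,x)$. Since $\Pr[m(j,x)\ge r]\le1/r!$, we may assume that all are at most $\log h$.

For $j\notin C(x)\cup\{i\}$, let $X_j$ count the walks of length 2 from $x$ to $s_j(i)$. Each extends to a walk of length 3 ending in group $i$. The $X_j$ are independent, lie in $[0,\log h]$, and have means $m(j,x)/(h+1)$. These means sum to at least

$$\frac{h(h-1)-(h+2)\log h}{h+1}=(1-o(1))h.$$

Chernoff's bound, applied to the $X_j/\log h$, gives (d). ∎

**Theorem VI.3.** *W.h.p., a random wiring achieves $(1+o(1),\ 4+2/\mathrm e+o(1))$, and all of its achievable pairs satisfy*

$$\gamma+(2+2/\mathrm e)(\lambda-1)\ge4+2/\mathrm e-o(1).$$

*Its optimal trade-off therefore converges to the segment from $(1,\,4+2/\mathrm e)$ to $(2,2)$.*

For the lower bound, take $t=3$ and $\sigma=2+2/\mathrm e$ in property IV.4. By (a), each spine has $(1/\mathrm e+o(1))n$ groups at distance at least 3. So $\delta(u)$ and $c$ both equal $2+1/\mathrm e+o(1)$, and $\eta=o(1)$.

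For the upper bound we use property III.2. A walk from group $i$ to $x$ gets weight $1/m(i,x)$ if it has length 2, and weight $[m(i,x)=0]/h$ if it has length 3. The first weight is at most $\psi_1(m^K(i,x))$ whenever $K$ contains the walk's middle group. The second is at most $\psi_0(m^K(i,x))/h$ for every $K$.

Fix a sub-link. The walks of length 2 that have it in a given position weigh at most $(1-1/\mathrm e+o(1))h$. This is (c) for the first position and (b) for the second.

The walks $u_0,u,v,x$ that have it in a given position weigh at most $(1/\mathrm e+o(1))h$. For the first two positions, fix $u_0,u,v$ in at most $h$ ways and sum over $x$ using (c). For the third, fix $u,v,x$ in at most $h$ ways and sum over $u_0$ using (b).

Summing the first-position bounds over the $h$ sub-links leaving a spine gives condition 1 with $\varepsilon=o(1)$. Summing over all five positions gives $B=(2+1/\mathrm e+o(1))h$. Finally, if $i\notin C(x)$, then $W(i,x)=1$ when $m(i,x)>0$, and $W(i,x)\ge1-o(1)$ by (d) otherwise. This covers all but $h^2+h$ spines for each $i$, which gives condition 3.

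The last sentence of the theorem follows from (2), property III.1 and convexity. ∎

### B. The Default Wiring

Number the groups and the spines of each group from 0. The default wiring of [2], [3] sets $s_i(j)=\lfloor(j-1)/h\rfloor$ and $s_j(i)=\lfloor i/h\rfloor$ for $i<j$.

**Property VI.4.** *For the default wiring, every achievable pair satisfies $\lambda\ge2-(4\sqrt\gamma+2)/h$. In particular, $\lambda=1$ requires $\gamma\ge(h-2)^2/16$.*

Let $r=\lceil\sqrt\gamma\rceil$. We may assume $\lambda\le2$. We may also assume $r<h/2$, since otherwise the claim follows from $\lambda\ge1$.

Put $\kappa(i)=\lfloor i/(rh)\rfloor$, and label spine $s$ of group $i$ with the set $\{\kappa(i),\lfloor s/r\rfloor\}$. The ends of the link between groups $i<j$ have labels $\{\kappa(i),\kappa(j-1)\}$ and $\{\kappa(i),\kappa(j)\}$. These agree unless $rh$ divides $j$. So at most $2h^3/r$ global sub-links change the label.

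Let each leaf of group $i$ send $h$ to the corresponding leaf of group $j=i+\lfloor n/2\rfloor\bmod n$. Then $\kappa(j)\ne\kappa(i)$, and the label of a packet's last spine contains $\kappa(j)$. So every packet does at least one of three things:

- it starts on one of the at most $r$ spines with $\lfloor s/r\rfloor=\kappa(j)$;
- it crosses a global sub-link that changes the label;
- it goes up from a leaf a second time.

The total traffic is $Mh$. Bounding the three kinds in turn gives

$$Mh\le Mr\lambda+\frac{2h^3}r\gamma+Mh(\lambda-1).$$

Since $Mh\ge h^4$, it follows that $2-\lambda\le2r/h+2\gamma/(rh)\le(4\sqrt\gamma+2)/h$. ∎

The proof uses a single permutation, so the bound also holds for routings that know the traffic.

### C. Best Wirings

**Property VI.5.** *If $n=h^2+1$ is prime and $h\ge6$, there is a `best` wiring for which $\lambda=1$ requires $\gamma\ge(5h^2-4h)/n$.*

We use the classical cyclotomic design. Identify the groups with $\mathbb F_n$, and let $H\subset\mathbb F_n^*$ be the subgroup of order $h$. It contains $-1$ because $h$ is even. Label the spines by the cosets of $H$, and put $s_i(j)=(j-i)H$. The map $k\mapsto(i-k)/(j-k)$ is a bijection from $\mathbb F_n\setminus\{i,j\}$ to $\mathbb F_n\setminus\{0,1\}$, so $z_{ij}=|H\setminus\{1\}|=h-1$.

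The groups within distance 2 of spine $aH$ of group $i$ form the set $i+a(H\cup(H+H))$. Of the $h(h+1)/2$ unordered sums in $H+H$, exactly $h/2$ are zero, so $|H+H|\le h^2/2+1$. At least $h^2/2-h$ groups are therefore further away.

For $t=3$, it follows that $\delta(u)$ is a constant $\delta\ge(5h^2-4h)/(2n)\ge2$. The number $c$ grows linearly with $\sigma$ and is below 2 at $\sigma=2$, so some $\sigma\ge2$ gives $c=\delta$ and $\eta=0$. Property IV.4 with $\lambda=1$ yields $\gamma\ge2\delta$. ∎

At radix 40 this requires $\gamma>4.78$, whereas $\gamma_{20}<3.90$. A constant Z matrix thus does not ensure that a wiring comes close to the bound.

## VII. Conclusion

Under oblivious routing, the 2:1 ratio of Dragonfly+ lies next to one end of a trade-off, and that end is available to every wiring. At the other end the groups are free of through traffic, and the cost depends on the wiring. The global load there tends to 4 for the wirings of section V and to $4+2/\mathrm e$ for random ones. For the default wiring it is at least quadratic in the radix. For radixes $4,16,64,256,\dots$, the Suzuki–Tits wiring is exactly optimal along the whole trade-off.

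For other radixes our answer is only asymptotic, and we do not know whether perfect wirings exist. At radix 14, one would follow from a partition of $K_{50}$ into seven Hoffman–Singleton graphs, the packing problem studied in [16]. All of our statements concern expected loads. Queueing, congestion control and deadlock avoidance on routes with four global hops remain to be examined.
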